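# The Price of Nonlinear Counting in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax transformers can evaluate arbitrary polynomial inequalities between token counts, but the known constructions do so with outputs that vanish quickly as the input length $n$ grows. We ask how large the output *margin* can be, and find a gap. Linear counting properties can be recognized with margin $\Omega(1/n)$. Our main result is that, over $m$ letters, every counting property recognized with margin $\omega(n^{-1-1/m})$ is linear. This holds for any depth, any number of heads and any real weights, with or without causal masking. The exponent is optimal if the transformer receives a Lipschitz function of $1/n$. Without positional information, margin $\Omega(n^{-1-2/m})$ is attainable, and this is optimal for unmasked transformers over two letters. Over larger alphabets, margin $n^{-1-\varepsilon}$ suffices for universality, for every $\varepsilon>0$. As applications, we obtain a polynomial length generalization bound, and show that at this margin emptiness becomes undecidable at $\Theta(1/\varepsilon)$ letters.

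## 1 Introduction

Formal language theory has become a standard tool for describing what transformers can express. Many of its test cases are *counting properties*, that is, languages in which membership depends only on how often each letter occurs. Two examples are

$$\mathsf{MAJ}=\{w\in\{a,b\}^*:|w|_a>|w|_b\},\qquad L_k=\{w\in\{a,b\}^*:|w|_b\le |w|_a^k\}.$$

The first is *linear*, meaning that it is a Boolean combination of integer linear inequalities in the counts. The second is not, once $k\ge2$.

Sälzer et al. (2026) showed that softmax transformers without positional encodings (NoPE) recognize every Boolean combination of *polynomial* inequalities. They deduced that these transformers are universal up to projection and have an undecidable emptiness problem. They also showed that C-RASP, the logic used to predict length generalization (Yang & Chiang, 2024; Huang et al., 2025), defines only semilinear counting properties.

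To test a polynomial $P$ of degree $d$ on an input with $n$ positions, their transformer outputs $P/n^d$. Its *margin*, the distance of the output from the acceptance threshold, can therefore be as small as $n^{-d}$. Some decay is unavoidable, since changing one token moves the output by only $O(1/n)$ (Hahn, 2020). That argument, however, does not distinguish $\mathsf{MAJ}$ from $L_k$.

**Research Question.** *Does nonlinear counting require a smaller margin than linear counting? If so, how much smaller?*

We consider softmax transformers with real weights, any number of layers and heads, and optional causal masking. We allow a *length encoding*, which is a Lipschitz function of $1/n$ added at every position, but no other positional encoding. Our main result is the following.

**Theorem 1.1.** *For a counting property $L$ over $m$ letters, the following are equivalent:*

1. *$L$ is linear.*
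2. *Some transformer recognizes $L$ with margin $\Omega(1/n)$.*
3. *Some transformer recognizes $L$ with margin $\omega(n^{-1-1/m})$.*

Thus a margin slightly below $1/n$ adds no counting power, however large the transformer. We do not assume that $L$ is semialgebraic, or even computable. The integer inequalities that define $L$ come out of the proof, which uses the geometry of numbers.

The dependence on the alphabet is necessary.

**Theorem 1.2.** *For every $m\ge2$, some non-semilinear counting property over $m$ letters is recognized with margin $\Omega(n^{-1-1/m})$. Some such property is recognized by a uniform NoPE transformer with margin $\Omega(n^{-1-2/m})$.*

By Theorem 1.1, margin $n^{-1-o(1)}$ forces linearity over every alphabet. Any fixed loss in the exponent restores universality.

**Theorem 1.3.** *For every $\varepsilon>0$, every recursively enumerable counting property is a projection of a language recognized by a uniform NoPE transformer with margin at least $n^{-1-\varepsilon}$.*

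For NoPE transformers, these results place the critical exponent between $1+1/m$ and $1+2/m$. Over two letters and without masking, we determine it exactly. We also determine the optimal margin for the languages $L_k$, on which Sälzer et al. ran their main experiments.

**Theorem 1.4.** *For unmasked NoPE transformers over two letters:*

1. *Margin $\omega(n^{-2})$ forces the language to be linear.*
2. *For $k\ge2$, the best possible margin for $L_k$ is $\Theta(n^{-k})$.*

**Organization.** Section 2 fixes the model. Section 3 gives the constructions for Theorems 1.2 and 1.3, and Section 4 proves Theorem 1.1. Section 5 applies the results to length generalization and verification, and Section 6 discusses related work. Appendix A treats masking, and Appendix B proves Theorem 1.4.

## 2 Framework: Transformers and Margins

**Counts and frequencies.** Let $\Sigma=\{a_1,\dots,a_m\}$, and let $\Psi(w)\in\mathbb N^m$ be the vector of letter counts of $w$. A *counting property* is a language $\Psi^{-1}(S)$ with $S\subseteq\mathbb N^m$, and we identify it with $S$. It is *linear* if it is a Boolean combination of conditions $k_0+k\cdot x>0$ with integer coefficients. This is the class $\mathsf{QFPA}$ of Sälzer et al. Allowing congruences as well gives the *semilinear* properties. A *projection* of a language is obtained by erasing the letters of some subalphabet.

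For $x\in\mathbb R_{\ge0}^m$, put

$$\hat x=(1,x),\qquad \nu(x)=1+x_1+\dots+x_m,\qquad \pi(x)=\hat x/\nu(x).$$

The extra coordinate, numbered $0$, counts the end marker. The *frequency vector* $\pi(x)$ lies in the standard simplex $\Delta\subseteq\mathbb R^{m+1}$. We write $\|\cdot\|$ for the maximum norm.

### 2.1 Transformers

A transformer $T$ reads a word $w$ followed by an end marker, so there are $n=|w|+1$ positions. A position holding the letter $a$ starts with the vector $\iota(a)+\phi(1/n)$. Here $\iota$ is the letter embedding, and the *length encoding* $\phi$ is a Lipschitz function on $[0,1]$. We call $T$ *NoPE* if $\phi=0$.

A *head* is given by affine maps $W_Q,W_K,W_V$. On vectors $u_1,\dots,u_n$, its output at position $i$ is

$$\frac{\sum_j e^{\langle W_Qu_i,W_Ku_j\rangle}\,W_Vu_j}{\sum_j e^{\langle W_Qu_i,W_Ku_j\rangle}}.$$

The sums range over all $j$, or over $j\le i$ if the head is *masked*. A *layer* applies one position-wise network to $u_i$ and the outputs of finitely many heads at $i$. This network is any finite composition of everywhere-defined real-analytic maps and ReLUs on individual coordinates.

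The output $f_T(w)$ is the first coordinate at the end marker after the last layer, and $L(T)=\{w:f_T(w)>0\}$. We call $T$ *uniform* if it is unmasked, has $W_Q=W_K=0$ throughout, and uses only affine maps and ReLUs in its networks.

*Remark.* The definition covers residual connections, GELU, SwiGLU, and layer normalization with the usual positive constant in its denominator. It excludes hard attention and normalization with that constant set to zero, both of which can amplify arbitrarily small signals.

### 2.2 Margins

**Definition 2.1.** The *margin* of $T$ is $\mu_T(n)=\min\{|f_T(w)|:|w|+1\le n\}$.

Our constructions use the following result.

**Proposition 2.2** (Sälzer et al., 2026, Appendix A). *Given homogeneous polynomials $q_1,\dots,q_r\in\mathbb Q[X_0,\dots,X_m]$ and a rational ReLU network $\mathcal N$, one can construct a uniform NoPE transformer with rational weights whose output is $\mathcal N(q_1(p),\dots,q_r(p))$, where $p=\pi(\Psi(w))$.*

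This gives the implication (1)⇒(2) of Theorem 1.1. Represent $k_0+k\cdot x>0$ by $(k_0+k\cdot x-\frac12)/n$, and represent the Boolean operations by minimum, maximum and change of sign. The margin is then at least $1/(2n)$. The implication (2)⇒(3) is trivial.

## 3 Capturing Nonlinear Properties with Almost Linear Margin

### 3.1 Without positional information

The main ingredient is the following.

**Proposition 3.1.** *Let $P\in\mathbb Z[Z_1,\dots,Z_s]$ and $k\ge\max(2,\deg P)$. Take $k(s+1)$ letters, with counts $y_1,\dots,y_k$ and $z_{i,j}$ for $1\le i\le s$ and $0\le j<k$. One can construct a uniform NoPE transformer with rational weights and margin at least $n^{-1-2/k}$ that accepts exactly when $2y_k>n$ and, for some integer $t\ge1$,*

$$y_j=t^j,\qquad z_{i,j}=z_{i,0}\,t^j\quad\text{for all }i,j,\qquad P(z_{1,0},\dots,z_{s,0})=0.$$

**Overall idea.** Multiplying two small frequencies destroys the margin. We therefore connect each small count to a large one by a geometric progression, and evaluate $P$ on the large counts. The common ratio is also read from two large counts.

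*Proof.* Let $y_0=1$ count the end marker, and put $a=y_{k-1}$ and $b=y_k$. A *link* is a pair $(u,u')$ of the form $(y_j,y_{j+1})$ or $(z_{i,j},z_{i,j+1})$. Let $q=a^kP(z_{1,k-1}/a,\dots,z_{s,k-1}/a)$, a homogeneous polynomial of degree $k$. Define

$$E=\max\Big(\max_{\text{links}}\frac{|au'-bu|}{n^2},\ \frac{2^k|q|}{n^k}\Big),\qquad \theta=\frac{y_0a^2}{12n^3},\qquad f=\min\Big(\frac{2b-n-y_0/2}{n},\ \theta-E\Big).$$

By Proposition 2.2, some uniform NoPE transformer outputs $192f$. We show that $f$ has the right sign and that $|f|\ge n^{-1-2/k}/192$.

**Step I: Large violations.** If $2b\le n$, then $f\le-1/(2n)$. So assume $2b>n$. The first argument of the minimum is then at least $1/(2n)$. Put $r=a/b<1$ and $D=\max_{\text{links}}|ru'-u|$. Since $n/2<b<n$,

$$E\ge\frac D{2n},\qquad \frac{r^2}{48n}\le\theta\le\frac{r^2}{12n}.$$

If $D\ge1/3$, then $f\le-1/(12n)$. So assume $D<1/3$. By induction on $j$, we have $y_j\ge1$ and $ry_{j+1}\ge y_j/2$. Hence $n\ge y_k\ge(2r)^{-k}$, that is,

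$$r\ge\tfrac12n^{-1/k}.$$

It now suffices to obtain $|f|\ge r^2/(48n)$.

**Step II: Small violations.** If $D\ge r^2/3$, then $f\le-r^2/(12n)$. So assume $D<r^2/3$, and put $t=y_1$. The first link gives $t\le2/r$, so $1+t\le3/r$. Suppose that $y_j=ty_{j-1}$, as is the case for $j=1$. Then

$$r|y_{j+1}-ty_j|=\big|(ry_{j+1}-y_j)-t(ry_j-y_{j-1})\big|\le 3D/r<r.$$

Integrality gives $y_{j+1}=ty_j$. Thus $y_j=t^j$ for all $j$, and $r=1/t$. Every other link satisfies $|u'-tu|\le tD<1$, so it is exact too. Conversely, exact progressions have $D=0$, so all the rejections so far were correct.

**Step III: The polynomial.** Now $q=a^kP(z_{1,0},\dots,z_{s,0})$. If this value of $P$ is zero, then $E=0$ and $f\ge r^2/(48n)$. Otherwise $E\ge(2a/n)^k\ge r^k=1/b>1/n$, and $f\le-1/(2n)$. ∎

Take $s=0$, $P=0$ and $k=m$. The accepted set is $\{(t,t^2,\dots,t^m):t\ge2\}$, which is not semilinear. This proves the second part of Theorem 1.2.

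For Theorem 1.3, we use the MRDP theorem (Matiyasevich, 1993): every recursively enumerable subset of $\mathbb N^m$ is a coordinate projection of the zero set in $\mathbb N^s$ of some integer polynomial $P$. Apply Proposition 3.1 with $k\ge2/\varepsilon$. Every zero of $P$ extends to an accepted vector, because $2y_k>n$ holds for large $t$. Erasing all letters except those counted by $z_{1,0},\dots,z_{m,0}$ gives the required property.

### 3.2 With a length encoding

We now prove the first part of Theorem 1.2. Let $\alpha$ be the multiple of $(1,2^{1/m},\dots,2^{(m-1)/m})$ whose coordinates sum to $1$. This direction is badly approximable (Cassels, 1957, Chapter V): there is $c>0$ such that

$$\|v-s\alpha\|\ge c\,(1+|s|)^{-1/(m-1)}\qquad\text{for all }v\in\mathbb Z^m\setminus\{0\},\ s\in\mathbb R.\tag{1}$$

For all large $j$, put $x^j=\lfloor4^j\alpha\rfloor$ and $h_j=1/\nu(x^j)$. Then $h_{j+1}\le h_j/2$ and $\pi(x^j)=(0,\alpha)+O(h_j)$. The set $S$ of these points is infinite and contains no infinite arithmetic progression, so it is not semilinear.

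We claim that every $y\in\mathbb N^m$ other than $x^j$ satisfies

$$\eta:=\|\pi(y)-\pi(x^j)\|=\Omega(h_j^{1+1/m}).\tag{2}$$

We may assume $\eta<h_j/2$, so that $\nu(y)\le2/h_j$. With $\lambda=\nu(y)h_j$ and $\delta=2\eta/h_j$, we have $\|\hat y-\lambda\hat x^j\|\le\delta$. Coordinate $0$ gives $|\lambda-1|\le\delta$. Hence $y-x^j=s\alpha+O(\delta)$ with $|s|\le\delta4^j$. By (1), $\delta^{m-1}(1+\delta4^j)=\Omega(1)$. So $\delta=\Omega(h_j^{1/m})$, which is (2).

Let $\gamma$ interpolate linearly between the values $\gamma(h_j)=\pi(x^j)$. Set $\gamma(0)=(0,\alpha)$, and keep $\gamma$ constant beyond the largest $h_j$. Then $\gamma$ is Lipschitz. For an input with counts $y$ and $h=1/\nu(y)$, put

$$B=\inf_j|h-h_j|+\|\pi(y)-\gamma(h)\|.$$

One uniform layer can output $c'h^{1+1/m}-B$, because the length encoding can supply $\gamma(h)$ and the terms that depend only on $h$.

On $S$ we have $B=0$. For $y\notin S$, choose $h_j$ nearest to $h$. Then $\eta=O(B)$, since $\gamma$ is Lipschitz. Also $\eta=\Omega(h^{1+1/m})$: use (2) if $h_j\ge h/2$, and $\eta\ge|h-h_j|$ otherwise. So a small $c'>0$ gives a transformer for $S$ with margin $\Omega(n^{-1-1/m})$. ∎

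## 4 Characterizing Linear Counting Properties

It remains to prove (3)⇒(1) in Theorem 1.1. We need only one fact about transformers.

**Proposition 4.1.** *For every transformer $T$ there is $\Lambda_T>0$ such that, for all $x,y\in\mathbb N^m$, there are words $w,w'$ with $\Psi(w)=x$, $\Psi(w')=y$ and*

$$|f_T(w)-f_T(w')|\le\Lambda_T\|\pi(x)-\pi(y)\|.$$

Without masking, this is simple. All positions holding the letter with index $b$ carry the same vector $u_b$. So each attention sum, divided by $n$, is a sum over letters weighted by $p=\pi(x)$. This gives

$$f_T(w)=f(\pi(\Psi(w)))\tag{3}$$

for a function $f$ on $\Delta$. All denominators are positive on $\Delta$, and all operations are locally Lipschitz. By compactness, $f$ is Lipschitz. With masking, the words must be chosen carefully; see Appendix A.

For $x,y\in\mathbb N^m$, put

$$d(x,y)=\max(\nu(x),\nu(y))\cdot\|\pi(x)-\pi(y)\|.$$

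The *separation* of a set $S\subseteq\mathbb N^m$ is

$$\sigma_S(N)=\min\{d(x,y):x\in S,\ y\in\mathbb N^m\setminus S,\ \nu(x),\nu(y)\le N\},$$

where $\min\emptyset=\infty$. If $T$ recognizes the counting property $S$, then Proposition 4.1 gives

$$\sigma_S(N)\ge\frac2{\Lambda_T}\min_{n\le N}\,n\,\mu_T(n).\tag{4}$$

For an integer $K\ge1$, consider all affine forms $k_0+k\cdot X$ with integer coefficients in $[-K,K]$. Two points of $\mathbb R^m_{\ge0}$ lie in the same *$K$-cell* if every such form has the same sign (positive, zero or negative) at both. Cells are convex, and each $2K$-cell lies in a $K$-cell. Call $S$ *$K$-linear* if membership in $S$ is constant on the integer points of each $K$-cell. Such a set is linear.

The core of the paper is the following statement about arbitrary sets of lattice points.

**Theorem 4.2.** *For every $m$ there is an integer $C\ge1$ with the following property. If $S\subseteq\mathbb N^m$ and an integer $K_0\ge C$ satisfy*

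$$\sigma_S(CK^m)>C/K\qquad\text{for all integers }K\ge K_0,$$

*then $S$ is $K_0$-linear.*

We first deduce Theorem 1.1. Suppose that $n^{1+1/m}\mu_T(n)\to\infty$. Since $\mu_T$ is nonincreasing, it is positive everywhere. For each $M$, all but finitely many $n$ satisfy $n\mu_T(n)\ge Mn^{-1/m}$, and the remaining values of $n\mu_T(n)$ are positive constants. So (4) gives $N^{1/m}\sigma_S(N)\to\infty$. Hence $K\sigma_S(CK^m)\to\infty$, and Theorem 4.2 applies.

**Overall idea.** We join two integer points of a $K$-cell by a chain of integer points whose steps have $d=O(1/K)$. The hypothesis forbids such a step from leaving $S$, but only between points of size $O(K^m)$. So we first replace both endpoints by small representatives of their $2K$-cells. This replacement is justified by a *downward* induction on $K$.

Below, $C_1,C_2,C_3$ depend only on $m$.

**Step I: Small representatives.** We use a standard argument from integer programming (Schrijver, 1986, Chapter 17).

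**Lemma 4.3.** *Every $K$-cell that contains an integer point contains one with $\nu\le C_1K^m$.*

*Proof.* In the description of the cell, replace each condition $\ell>0$ by $\ell\ge1$ and each $\ell<0$ by $\ell\le-1$. This gives a polyhedron in $\mathbb R^m_{\ge0}$ with the same integer points. By Cramer's rule, its vertices have coordinates at most $m!(K+1)^m$. Its extreme rays are spanned by integer vectors with entries at most $(m-1)!K^{m-1}$.

By Carathéodory's theorem, an integer point of the polyhedron can be written as $v+\sum_i\lambda_ir_i$. Here $v$ is a convex combination of vertices, the $r_i$ are at most $m$ of these ray vectors, and $\lambda_i\ge0$. Subtracting $\sum_i\lfloor\lambda_i\rfloor r_i$ gives the required point. ∎

**Step II: Rounding.** We use Khinchin's inhomogeneous transference theorem in the form proved by Håstad (1988). Let $\Gamma$ be a full-rank lattice in an $m$-dimensional Euclidean space, and let $\zeta$ be a point of that space. Then some nonzero vector $u$ of the dual lattice $\Gamma^*$ satisfies

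$$\operatorname{dist}(\zeta,\Gamma)\le(6m^2+1)\,\frac{\operatorname{dist}(\langle u,\zeta\rangle,\mathbb Z)}{\|u\|_2}.\tag{5}$$

**Lemma 4.4.** *Let $C_2=(m+2)(6m^2+1)$ and $K\ge C_2$. Let $z$ be a real point whose $K$-cell contains an integer point. Then some $y\in\mathbb N^m$ satisfies*

$$\tfrac12\nu(z)\le\nu(y)\le2\nu(z),\qquad\|\pi(y)-\pi(z)\|\le\frac{C_2}{K\nu(z)}.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\hat z^\perp$. The map $A(v)=\Pi(0,v)$ is a linear isomorphism from $\mathbb R^m$ to $\hat z^\perp$. Put $\Gamma=A(\mathbb Z^m)$ and $\zeta=A(z)$. The dual lattice consists of the vectors

$$u_k=(-k\cdot z,\ k),\qquad k\in\mathbb Z^m,$$

and $\langle u_k,\zeta\rangle=k\cdot z$.

We claim that $k\cdot z$ is an integer whenever $\|u_k\|_2\le K$. Otherwise $b<k\cdot z<b+1$ for an integer $b$ with $-K\le b<K$. The forms $k\cdot X-b$ and $k\cdot X-b-1$ have coefficients in $[-K,K]$. An integer point $x$ in the cell of $z$ would therefore satisfy $b<k\cdot x<b+1$, which is impossible.

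By the claim and (5), some $y\in\mathbb Z^m$ has $\|A(y-z)\|_2\le\delta:=(6m^2+1)/(2K)$. Since $A(y-z)=\Pi\hat y$, this means

$$\hat y=\lambda\hat z+e\qquad\text{for some }\lambda\in\mathbb R\text{ and }\|e\|\le\delta.$$

Note that $(m+2)\delta\le1/2$. Coordinate $0$ gives $|\lambda-1|\le\delta$. Hence $y_i\ge-\delta>-1$ for all $i$, and so $y\in\mathbb N^m$. Summing the coordinates gives $|\nu(y)-\nu(z)|\le(m+2)\delta\,\nu(z)\le\nu(z)/2$. Finally,

$$\nu(y)\big(\pi(y)-\pi(z)\big)=e-\Big(\sum_ie_i\Big)\pi(z),$$

and the right side has norm at most $(m+2)\delta=C_2/(2K)$. ∎

**Lemma 4.5.** *Let $K\ge C_2$, and let $x,x'\in\mathbb N^m$ lie in the same $K$-cell. Then there is a chain $x=y^0,y^1,\dots,y^r=x'$ in $\mathbb N^m$ with*

$$\nu(y^i)\le2\max(\nu(x),\nu(x')),\qquad d(y^i,y^{i+1})\le C_3/K.$$

*Proof.* The segment from $x$ to $x'$ lies in their cell. Subdivide it at points $x=z^0,\dots,z^r=x'$ so finely that consecutive values of $\nu$ differ by a factor of at most $2$, and $\|\pi(z^i)-\pi(z^{i+1})\|\le1/(K\nu(z^i))$. Keep the endpoints, and round each interior point $z^i$ to $y^i$ by Lemma 4.4. Then

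$$d(y^i,y^{i+1})\le4\nu(z^i)\cdot\frac{C_2+1+2C_2}{K\nu(z^i)}.$$

So $C_3=12C_2+4$ works. ∎

The rounded points need not lie in the cell, and we do not use that they do.

**Step III: Downward induction.**

*Proof of Theorem 4.2.* Choose $C\ge\max(2^{m+1}C_1,C_2,C_3)$. Fix $R$, and consider the statement

> $(\ast_K)$ Any two integer points in the same $K$-cell, both with $\nu\le R$, agree on membership in $S$.

If $K\ge R$, the forms $X_i-c$ with $0\le c\le R$ force the two points to be equal. So $(\ast_K)$ holds for these $K$.

Now let $K\ge K_0$, and assume $(\ast_{2K})$. Take integer points $x,y$ in the same $K$-cell, both with $\nu\le R$. Let $x'$ and $y'$ minimize $\nu$ among the integer points of the $2K$-cells of $x$ and $y$, respectively. Then $\nu(x'),\nu(y')\le R$. By $(\ast_{2K})$, the point $x'$ agrees with $x$, and $y'$ agrees with $y$.

The points $x'$ and $y'$ lie in the same $K$-cell, and Lemma 4.3 gives $\nu(x'),\nu(y')\le C_1(2K)^m$. Lemma 4.5 joins them by a chain whose points have $\nu\le CK^m$ and whose steps have $d\le C/K$. Since $\sigma_S(CK^m)>C/K$, no step changes membership. This proves $(\ast_K)$.

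Starting from some $2^jK_0\ge R$ and halving, we obtain $(\ast_{K_0})$. Since $R$ was arbitrary, $S$ is $K_0$-linear. ∎

## 5 Applications

### 5.1 Length generalization

A length generalization bound is a length up to which two models must agree in order to agree everywhere. In general no computable bound exists, already for two layers (Yang et al., 2026). For counting properties, a margin assumption gives a polynomial bound at every depth.

**Corollary 5.1.** *Fix $m$ and $0\le\varepsilon<1/m$, and let $B\ge1$. Suppose that $T_1$ and $T_2$ recognize counting properties over $m$ letters, and that*

$$\mu_{T_i}(n)\ge\frac{\Lambda_{T_i}}{B}\,n^{-1-\varepsilon}\qquad\text{for all }n.$$

*There is a length $O(B^{m/(1-m\varepsilon)})$, depending only on $m$, $\varepsilon$ and $B$, such that agreement of $L(T_1)$ and $L(T_2)$ up to this length implies $L(T_1)=L(T_2)$. For $\varepsilon=0$, the order $B^m$ is optimal.*

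*Proof.* By (4), both properties have $\sigma(N)\ge2N^{-\varepsilon}/B$. So Theorem 4.2 applies with $K_0=\lceil(C^2B)^{1/(1-m\varepsilon)}\rceil$. By Lemma 4.3, two $K_0$-linear sets that agree on all points with $\nu\le C_1K_0^m$ are equal.

For optimality, let $t\ge1$ be an integer, and consider the output $\min_{0\le j<m}(p_0/2-|p_{j+1}-tp_j|)$. It has margin at least $1/(2n)$ and Lipschitz constant at most $t+2$, so $B=O(t)$ is admissible. It accepts only $(t,t^2,\dots,t^m)$. The output $-p_0/2$ accepts nothing, and the two languages agree below length $t^m$. ∎

### 5.2 Decidability and undecidability

In this subsection, transformers are unmasked and NoPE, with rational weights and ReLU networks.

**Corollary 5.2.** *Fix a rational $0<\varepsilon<1$, and consider transformers promised to have margin at least $n^{-1-\varepsilon}$. Over fewer than $1/\varepsilon$ letters, emptiness and equivalence are decidable. Over some alphabet of size $O(1/\varepsilon)$, emptiness is undecidable.*

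*Proof.* Layer by layer, we can compute upper bounds on all activations and scores, and hence positive lower bounds on the denominators in (3). These give a valid constant $\Lambda_T$. Corollary 5.1 then reduces both problems to a computable finite set of words. On each word the output is a nonzero computable real, so its sign can be found.

For undecidability, the MRDP theorem provides one polynomial $P(e,Z_1,\dots,Z_s)$ for which the set of $e\in\mathbb N$ admitting a zero in $\mathbb N^s$ is undecidable. Apply Proposition 3.1 to $P(e,\cdot)$ with $k=\max(\deg P,\lceil2/\varepsilon\rceil)$. The alphabet has $k(s+1)=O(1/\varepsilon)$ letters. ∎

## 6 Concluding Remarks

**Related work.** The closest work is that of Sälzer et al. (2026). We take from it the framework, the evaluation of polynomials by averaging, and the route to universality through the MRDP theorem. That work obtains the linear properties by restricting average hard attention to one layer. Theorem 1.1 obtains them with no restriction on depth, and Theorem 1.3 strengthens their universality result to an essentially optimal margin. Theorem 1.4 shows that their construction has the optimal margin on $L_k$. This is an asymptotic statement and does not conflict with their experiments at bounded lengths.

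Earlier margin bounds rest on the influence of one token (Hahn, 2020). Chiang & Cholak (2022) showed that unregularized layer normalization escapes those bounds, which is why we exclude it. Comparing a long word to a shorter one with similar frequencies also appears in Izzo et al. (2025), where the goal is approximate length generalization. Exact length bounds are known for shallow fragments of C-RASP (Chen et al., 2025) and for fixed-precision transformers (Yang et al., 2026; Henry et al., 2026). Castin et al. (2024) study a continuum form of masked attention. Appendix A needs an approximation accurate to $O(n^{-2})$.

Theorem 4.2 is in the spirit of Muchnik's (2003) characterization of semilinear sets by local periodicity and sections. Its hypothesis and proof are different.

**Future work.** For NoPE transformers over $m\ge3$ letters, we have located the critical exponent only within $[1+1/m,\,1+2/m]$. By Section 3.2, raising the lower end requires more than Proposition 4.1. Appendix B uses piecewise analyticity to do so for two letters. It would also be interesting to treat periodic positional encodings, where one may expect semilinear properties to replace linear ones.

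## Appendix A: Transformers with Masking

We prove Proposition 4.1 in general. All implicit constants depend only on $T$.

**Step I: Choosing the words.** We may assume $x\ne y$. Put $\eta=\|\pi(x)-\pi(y)\|$. If $\nu(x)=\nu(y)$, then $\eta\ge1/\nu(x)$. Otherwise $\eta\ge|1/\nu(x)-1/\nu(y)|$. In both cases,

$$\nu(x)^{-2}\le2\eta\qquad\text{and}\qquad\nu(y)^{-2}\le2\eta.\tag{6}$$

Attention takes convex combinations, so $f_T$ is bounded. We may therefore assume that $\eta$ is below any fixed positive constant. By (6), both $\nu(x)$ and $\nu(y)$ are then large.

Renumber the letters so that $x_1$ is the largest entry of $x$. Then $a_1$ has frequency at least $1/(2m)$ in both $x$ and $y$. We use the sorted words $a_1^{x_1}\cdots a_m^{x_m}$ and $a_1^{y_1}\cdots a_m^{y_m}$.

**Step II: A class of profiles.** Consider Lipschitz functions $U$ on $[0,1]$ whose derivative agrees almost everywhere with a function of bounded variation. Put $[U]=\sup\|U'\|+\operatorname{Var}(U')$, using the best such representative. We need three facts.

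(a) If $\Phi$ has bounded first and second derivatives on a convex set containing the range of $U$, then $[\Phi\circ U]=O([U]+[U]^2)$. This follows from the chain rule.

(b) For scalar $U$, we have $[\operatorname{ReLU}\circ U]\le6[U]$. Indeed, the Jordan decomposition of $U'$ gives $U=A-B$, with $A$ and $B$ convex and $[U]$-Lipschitz. Then $\operatorname{ReLU}\circ U=\max(A,B)-B$. Both terms are convex and $[U]$-Lipschitz, so each has $[\cdot]\le3[U]$.

(c) For integers $M\ge1$ and $0\le J\le M$, the trapezoidal rule gives

$$\Big\|\frac1M\sum_{j=1}^JU(j/M)-\int_0^{J/M}U-\frac{U(J/M)-U(0)}{2M}\Big\|\le\frac{[U]}{M^2}.$$

This holds because the error on each subinterval is at most $M^{-2}$ times the variation of $U'$ there.

**Step III: Approximating the layers.** Write $p=\pi(x)$ and $h=p_0$, so that $p_b=hx_b$ for $b\ge1$. For each layer we construct uniformly bounded profiles $U_0,\dots,U_m$ with the following properties.

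1. $U_0$ and $U_1$ are constant, and $[U_b]=O(p_b)$ for all $b$.
2. The vector at the $j$-th occurrence of $a_b$ is $U_b(j/x_b)+O(h^2)$. The vector at the end marker is $U_0+O(h^2)$.
3. The profiles constructed for $x$ and for $y$ differ by $O(\eta)$, uniformly on $[0,1]$.

At the input, take the constant profiles given by $\iota+\phi(h)$. Position-wise networks preserve the three properties, by (a), (b) and local Lipschitz continuity.

For a head, put $\kappa(u,v)=e^{\langle W_Qu,W_Kv\rangle}(1,W_Vv)$ and

$$I_c(u,s)=p_c\int_0^s\kappa(u,U_c(\tau))\,d\tau+\frac h2\Big(\kappa(u,U_c(s))-\kappa(u,U_c(0))\Big).$$

If the head is unmasked, or if $b=0$, define

$$A_b(s)=\sum_{c=1}^mI_c(U_b(s),1)+h\,\kappa(U_b(s),U_0).$$

If the head is masked and $b\ge2$, define

$$A_b(s)=\sum_{c=1}^{b-1}I_c(U_b(s),1)+I_b(U_b(s),s).$$

In both cases the whole first block contributes. Since $p_1\ge1/(2m)$ and $h$ is small, the first coordinate of $A_b$ is at least a positive constant. The output profile of the head is obtained by dividing the remaining coordinates by the first. This division has bounded derivatives on a convex set containing all relevant values.

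If the head is masked and $b=1$, take the constant profile $W_VU_1$. The true output is a convex combination of vectors $W_VU_1+O(h^2)$, so all three properties hold. We now check them in the other cases.

*Property 1.* For $b\in\{0,1\}$, the function $A_b$ is constant. In general, fact (a) covers every term of $A_b$ except the integral with upper limit $s$. That term has derivative

$$p_b\,\kappa(U_b(s),U_b(s))+p_b\Big(\int_0^s\partial_1\kappa(U_b(s),U_b(\tau))\,d\tau\Big)U_b'(s).$$

Both $\kappa(U_b(s),U_b(s))$ and the integral in parentheses are uniformly bounded and Lipschitz in $s$. So this derivative has supremum and variation $O(p_b)$.

*Property 2.* If $x_c=0$, then $U_c$ is constant and $I_c=0$. Otherwise apply (c) to $\kappa(u,U_c(\cdot))$ with $M=x_c$, and multiply by $p_c$. For bounded $u$, this gives

$$h\sum_{j=1}^J\kappa(u,U_c(j/x_c))=I_c(u,J/x_c)+O(p_c^2/x_c^2)=I_c(u,J/x_c)+O(h^2).$$

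Replacing the profile values by the true vectors costs another $O(h^2)$, since there are at most $1/h$ summands. Thus $A_b$, evaluated at the relevant point, is within $O(h^2)$ of $h$ times the true denominator and numerator.

*Property 3.* The formulas for $A_b$ are Lipschitz in $p$ and, with respect to the supremum norm, in the profiles.

After the last layer, Properties 2 and 3 bound the difference of the two outputs by $O(\eta+\nu(x)^{-2}+\nu(y)^{-2})$. By (6), this is $O(\eta)$. ∎

## Appendix B: Exact Margins over Two Letters

Let $T$ be an unmasked NoPE transformer over $\{a,b\}$. Regard the function $f$ in (3) as a function of the frequencies of the end marker and of $a$. An input with $n$ positions and $x$ occurrences of $a$ then has output $f(1/n,x/n)$.

### B.1 Proof of Theorem 1.4(1)

Assume $n^2\mu_T(n)\to\infty$. Call a sequence of integer points $(n,x)$ *critical* if $n\to\infty$, $0\le x\le n-1$ and $f(1/n,x/n)=O(n^{-2})$. By assumption, no critical sequence exists.

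The function $f$ is built from ReLUs and restrictions of analytic maps to compact sets. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. We use cell decomposition, and the fact that a definable function of one variable has a convergent Puiseux expansion at infinity (van den Dries, 1986; 1998).

For large real $t$, cell decomposition gives continuous definable functions

$$0=g_0(t)<g_1(t)<\dots<g_r(t)=t-1$$

such that $f(1/t,x/t)$ has constant sign on each graph $x=g_i(t)$ and on each band between consecutive graphs. If $f$ is nonzero on an inner graph, both adjacent bands share its sign, and we delete that graph. So we may assume that $f$ vanishes on all inner graphs.

It suffices to show that every inner function has the form $g(t)=(p/q)t+\beta+o(1)$ with integers $p$ and $q\ge1$. Indeed, the $o(1)$ term eventually has constant sign. For integer points with $n$ large, the sign of $x-g(n)$ is then determined by comparing the integer $qx-pn$ with the constant $q\beta$. This is a linear condition, and finitely many exceptional points do not affect linearity.

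Suppose that some inner function $g$ is not of this form. Put $\alpha=\lim g(t)/t$ and $\xi(t)=g(t)-\alpha t$. We construct a critical sequence.

**Step I: The shape of $g$.** We claim that $\xi(t)\sim ct^\eta$ with $c\ne0$ and $0<\eta<1$, and that $\eta\ge1/2$ if $\alpha$ is irrational. For rational $\alpha$, this follows from the Puiseux expansion.

Let $\alpha$ be irrational. By continuity, $f(0,\alpha)=0$. Moreover,

$$f((0,\alpha)+v)=G(v)+O(\|v\|^2),$$

where $G$ is continuous, positively homogeneous and piecewise linear with finitely many pieces. This holds because expansions of this kind, with a constant term added, are preserved by analytic maps and by ReLU. For $x=\alpha t+u$, we get

$$t\,f(1/t,x/t)=G(1,u)+O\big((1+u^2)/t\big).\tag{7}$$

Suppose that $G(1,u_0)=0$ for some $u_0$. Since $\alpha$ is irrational, there are integer points with arbitrarily large $n$ and $|x-\alpha n-u_0|<3/n$ (Hardy & Wright, 1979, Theorem 440). By (7), they form a critical sequence. So $G(1,\cdot)$ has no zero. Having finitely many affine pieces, it is bounded away from zero. On the graph of $g$, (7) now gives $\xi(t)^2=\Omega(t)$, which proves the claim.

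**Step II: Integer points near the graph.** We find integer points with $n\to\infty$ and

$$x-g(n)=O(n^{\eta-1}).\tag{8}$$

First let $\alpha=p/q$ in lowest terms. The function $q\xi(t)$ takes integer values at arbitrarily large $t$. For each such $t$, the line $qx-pn=q\xi(t)$ contains an integer point with $|n-t|\le q$. At that point, $x-g(n)=\xi(t)-\xi(n)=O(n^{\eta-1})$.

Now let $\alpha$ be irrational. Take a continued fraction convergent $p/q$ with $q$ large, such that $p/q-\alpha$ has the sign of $c$. Since $\xi'(t)\sim c\eta t^{\eta-1}$, there is a large $t$ with $g'(t)=p/q$. From $|p/q-\alpha|<q^{-2}$ we get $q^2=O(t^{1-\eta})$.

Put $\psi(u)=qg(u)-pu$ and $\kappa=qt^{\eta-2}$. Then $\psi'(t)=0$, and $|\psi''|=\Theta(\kappa)$ on $[t/2,2t]$. Both $\kappa^{-1/2}$ and $q$ are $o(t)$. Hence $\psi$ takes an integer value at some $t_1=t+O(\kappa^{-1/2})$. The line $qx-pn=\psi(t_1)$ contains an integer point with $|n-t_1|\le q$. At that point,

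$$|x-g(n)|=\frac{|\psi(t_1)-\psi(n)|}q=O(\kappa^{1/2}+\kappa q)=O\big(t^{(\eta-3)/4}+t^{-1}\big).$$

Since $\eta\ge1/2$, this implies (8).

**Step III: These points are critical.** Both $g(n)$ and $n-1-g(n)$ tend to infinity, so $0\le x\le n-1$ for large $n$. The derivative of $g(t)/t$ is asymptotic to $c(\eta-1)t^{\eta-2}$, and (8) gives $x/n-g(n)/n=O(n^{\eta-2})$. So $x/n=g(t)/t$ for some $t=n+O(1)$. Then $f(1/t,x/n)=0$ and $|1/t-1/n|=O(n^{-2})$. Since $f$ is Lipschitz, $f(1/n,x/n)=O(n^{-2})$, a contradiction. ∎

### B.2 Proof of Theorem 1.4(2)

By Proposition 2.2, a transformer can output $(2|w|_a^k-2|w|_b+1)/n^k$. This recognizes $L_k$ with margin at least $n^{-k}$.

Conversely, let $T$ recognize $L_k$. For an integer $x$, put $n_x=x^k+x+1$ and $J_x=[n_x,n_x+1]$. The function $t\mapsto f(1/t,x/t)$ is positive at $n_x$ and nonpositive at $n_x+1$. So it has a zero in $J_x$.

**Lemma B.1.** *Let $g$ be analytic near $(0,0)$. For large $x$, if $g(1/t,x/t)$ vanishes at some $t\in J_x$, then it is $O(n_x^{-k})$ throughout $J_x$.*

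*Proof.* We may assume that $g$ is not identically zero. Write $g=H+R$, where $H$ is its lowest nonzero homogeneous part, of degree $d$. Put $\rho=x/n_x$. On $J_x$, the function $R(1/t,x/t)$ is $O(\rho^{d+1})$, and its derivative in $t$ is $O(\rho^{d+1}/n_x)$.

At a zero of $g$, the term $H(1/t,x/t)=H(1,x)t^{-d}$ is therefore $O(\rho^{d+1})$, and the same bound then holds on all of $J_x$. This gives $H(1,x)=O(x^{d+1-k})$. Since $H(1,\cdot)$ is a nonzero polynomial, a zero can occur for large $x$ only if $d+1\ge k$. In that case both terms have derivative $O(\rho^k/n_x)=O(n_x^{-k})$ on $J_x$, which has length $1$. ∎

Replace each ReLU in the computation of $f$ by either zero or the identity, in all possible ways. This gives finitely many functions $g^1,\dots,g^s$, analytic near $(0,0)$. At each nearby point of its domain, $f$ equals one of them. Put $g^0=0$, and define

$$Z_j=\{t\in J_x:f(1/t,x/t)=g^j(1/t,x/t)\}.$$

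These closed sets cover $J_x$, and $Z_0$ is nonempty. Since $J_x$ is connected, every nonempty $Z_j$ is linked to $Z_0$ by a chain of at most $s$ steps in which consecutive sets intersect. Apply Lemma B.1 to the differences $g^i-g^{i'}$ along such a chain. It follows that $f(1/t,x/t)=O(n_x^{-k})$ on $J_x$.

Hence $\mu_T(n_x)=O(n_x^{-k})$. Since $\mu_T$ is nonincreasing and $n_{x+1}/n_x$ is bounded, $\mu_T(n)=O(n^{-k})$ for all $n$. ∎
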